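\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\1{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}

\title{Parallel Matroid Intersection in $\widetilde O(\sqrt n)$ Rounds\\ with Local Lagrange Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive rounds of oracle queries are needed to intersect two matroids on $n$ elements, when each round may contain polynomially many queries. With a rank oracle, the best bounds known to us are $O(1/\eps^2)$ rounds for a $(1-\eps)$-approximation and $O(n^{2/3})$ rounds for an exact solution. We treat the task as a problem with constraint heterogeneity: two agents hold one matroid each, optimize local Lagrange functions, and exchange the marginals of randomized greedy policies. We show that these policies can be coordinated at an accelerated rate, and that the outcome can be rounded with polylogarithmic overhead. The resulting randomized algorithm finds a $(1-\eps)$-approximate common independent set in $\widetilde O(1/\eps)$ rounds. A lower bound of $\Omega(1/\eps)$ shows that this is optimal up to logarithmic factors for all $\eps\ge\widetilde\Omega(n^{-1/3})$. We also solve the exact problem in $\widetilde O(\sqrt n)$ rounds, including its version with polynomially bounded weights, and obtain polynomial improvements for independence oracles.
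\end{abstract}

\section{Introduction}
Matroid intersection asks for a largest set that is independent in two given matroids \citep{edmonds}. It contains bipartite matching, arborescences and the packing of spanning trees as special cases. A general matroid is accessed through an oracle, so its parallel complexity is measured by the number of adaptive rounds of queries \citep{kuw}. The classical augmenting-path algorithm needs up to $n$ rounds on $n$ elements. Chakrabarty, Chen and Khanna \citep{cck} proved that $\widetilde\Omega(n^{1/3})$ rounds are necessary even with a rank oracle. Blikstad \citep{blikstad} gave the first sublinear bound, $O(n^{3/4})$. Blikstad and Tu \citep{bt} improved it to $O(n^{2/3})$, by an auction that finds a $(1-\eps)$-approximation in $O(1/\eps^2)$ rounds.

This paper asks whether the quadratic dependence on $1/\eps$ is necessary. For bipartite matching, accelerated first-order methods need only $\widetilde O(1/\eps)$ iterations \citep{sherman,ajjst}. Two obstacles prevent a direct extension to matroids. First, those methods project onto explicit polytopes, whereas a matroid polytope has exponentially many hidden facets. Second, they return fractional points, and the cycle-cancelling procedures that round a fractional matching do not respect general rank constraints.

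Our starting point is the work of Jin, Zhang and Zhang \citep{jzz} on federated reinforcement learning with \emph{constraint heterogeneity}, where every constraint is visible to a single agent. They divide the Lagrange function into local Lagrange functions, each containing a share of the objective and one constraint. Agents improve their own policies and communicate at the level of policies. We adopt this division of constraints, with a matroid in place of each cost constraint. For two matroids the analogous decomposition is Frank's weight splitting \citep{frank}. An agent's policy is the greedy base of a randomly perturbed parameter vector, and its marginals can be estimated in one round.

These policies share the curvature bound of a softmax policy, which allows us to use Sherman's acceleration \citep{sherman} without any projection. To round, we repeatedly double the parameters and restore agreement. For \emph{any} objective, this produces a split whose two sets of local maximizers still contain an almost maximum common independent set. After $O(\log n)$ splits of random objectives, the two matroids decompose into blocks that intersect in the pattern of a forest. On a forest the problem can be solved greedily.

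Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item We find a $(1-\eps)$-approximate common independent set in $O(\eps^{-1}\log^6 n)$ rounds of rank queries. We also show that $\Omega(1/\eps)$ rounds are necessary when $\eps\ge\widetilde\Omega(n^{-1/3})$. This settles the approximate problem in that range up to logarithmic factors.
\item We solve the exact problem in $O(\sqrt\nu\log^3 n)$ rounds of rank queries, where $\nu\le n$ is the optimal size. Integer weights up to $W$ change the bound to $O(\sqrt\nu\log^2 n\log(nW))$.
\item If a base can be found in $\tau$ rounds of independence queries, we solve the exact problem in $\widetilde O(\sqrt{n\tau})$ such rounds. The auction of \citep{bt} gives $\widetilde O(n^{2/3}\tau^{1/3})$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Oracle & Earlier & This paper\\
\midrule
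$(1-\eps)$-approximate & rank & $O(1/\eps^2)$ \citep{bt} & $\widetilde O(1/\eps)$\\
exact & rank & $O(n^{2/3})$ \citep{bt} & $\widetilde O(n^{1/2})$\\
exact, polynomial weights & rank & $\widetilde O(n^{2/3})$ \citep{bt} & $\widetilde O(n^{1/2})$\\
exact, bases found by \citep{kuw} & independence & $O(n^{5/6})$ \citep{bt} & $\widetilde O(n^{3/4})$\\
exact, bases found by \citep{kps} & independence & $\widetilde O(n^{37/45})$ \citep{kps} & $\widetilde O(n^{11/15})$\\
\bottomrule
\end{tabular}
\caption{Rounds of polynomially many queries. Our algorithms are randomized.}
\label{tab}
\end{table}

\section{Parallel Matroid Intersection}
We begin with the matroid facts that we use and the model of computation.

\subsection{Matroids and base polytopes}
Let $M_1,M_2$ be matroids on a set $E$ of $n\ge2$ elements, with rank functions $r_1,r_2$. The largest size of a common independent set is $\nu=\nu(M_1,M_2)$. The base polytope $P(M)$ is the convex hull of the indicator vectors $\1_B$ of the bases of $M$. Given an ordering of $E$, the \emph{greedy base} consists of the elements not spanned by their predecessors. A base is \emph{$w$-maximal} if it maximizes $w(B)=\sum_{e\in B}w_e$. The following facts are standard \citep[Chapters 39--41]{schrijver}.
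\begin{enumerate}
\item[(F1)] The greedy base of any ordering by nonincreasing $w$ is $w$-maximal. A base is $w$-maximal if and only if no single exchange increases its weight.
\item[(F2)] The $w$-maximal bases of $M$ are the bases of a matroid $M^w$. It is the direct sum of its restrictions to the level sets of $w$.
\item[(F3)] $\nu=\min_{S\subseteq E}\{r_1(S)+r_2(E\setminus S)\}$.
\item[(F4)] Let $B$ be a base, and let $e_1,\dots,e_l\in B$ and $e'_1,\dots,e'_l\notin B$ be distinct. Suppose that $B-e_i+e'_j$ is a base for $i=j$ and is not a base for $i<j$. Then making all $l$ exchanges gives a base.
\end{enumerate}

\subsection{Oracle rounds and greedy steps}
A rank query returns $r_i(S)$, and an independence query tells whether $r_i(S)=|S|$. In one \emph{round}, an algorithm submits $\operatorname{poly}(n)$ queries and then receives all the answers. Only rounds are counted, although our algorithms also use only polynomially many real arithmetic operations and random draws. ``With high probability'' means with probability $1-n^{-C}$ for any prescribed constant $C$. The notation $\widetilde O$ hides powers of $\log n$.

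A \emph{greedy step} computes the greedy bases of $M_1$ and $M_2$ for $\operatorname{poly}(n)$ orderings chosen in advance. It takes one round of rank queries, since it suffices to ask for the ranks of all prefixes. One greedy step also simulates a greedy step for each of the following derived matroids. For the truncation to rank at most $k$, keep the first $k$ greedy elements. For an iterated matroid $(\cdots(M^{w^1})\cdots)^{w^h}$, sort lexicographically by $w^1,\dots,w^h$ and break ties by the requested ordering.

\section{Matroid Intersection with Constraint Heterogeneity}
Agent $i$ has access to $M_i$ only. Throughout this section both matroids have rank at most $k$, where $1\le k\le n$.

\subsection{Local Lagrange functions}
Consider maximizing $\ip cx$ over $P(M_1)\cap P(M_2)$. Give agent $i$ a copy $x_i\in P(M_i)$, and attach a multiplier $\lambda\in\RB^E$ to the equation $x_1=x_2$. The Lagrange function is then the sum of
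\[
L_1(\lambda,x_1)=\ip{c/2+\lambda}{x_1}\qquad\text{and}\qquad L_2(\lambda,x_2)=\ip{c/2-\lambda}{x_2}.
\]
We call the coefficient vectors $(w_1,w_2)$ a \emph{split} of $c$. The maximizers of $L_i$ form the polytope $P(M_i^{w_i})$. Our main subroutine, \textsc{Split}, finds an integral split for which $\nu(M_1^{w_1},M_2^{w_2})$ is almost $\nu(M_1,M_2)$. It does not require the two base polytopes to intersect.

\subsection{Communication of local policies}
Let $\xi\in\RB^E$ have independent coordinates with the Laplace density $e^{-|t|}/2$. The \emph{policy} of agent $i$ with parameter $\theta_i\in\RB^E$ draws the greedy base of $M_i$ for the weights $\theta_i+\xi$. Its marginal vector is $\pi_i(\theta_i)\in P(M_i)$.

In \textsc{Split}, each parameter accumulates the coefficients of the agent's local Lagrange function. After a greedy step the agents exchange estimates of their marginals, and the accumulated disagreement determines the next multiplier. The multiplier of an element is scaled by the inverse of the mass that the policies put on it, as in \citep{sherman,jst}. Appendix~\ref{app:alg} gives the full procedure.

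\subsection{From splits to a common independent set}
By (F2), a split breaks each matroid into blocks. For partitions $\Pi_1,\Pi_2$ of $E$, define the \emph{block graph} as the bipartite multigraph with vertex classes $\Pi_1$ and $\Pi_2$ in which $e\in E$ joins the two blocks containing it. If $w_i$ is constant on the blocks of $\Pi_i$, then $c=w_1+w_2$ has alternating sum zero on every cycle. A random $c$ therefore destroys the short cycles. Algorithm~\ref{alg:main} repeats this until no cycle remains.

\begin{algorithm}[h]
\caption{\textsc{Intersect}$(M_1,M_2,k,\delta)$}
\label{alg:main}
\begin{algorithmic}
\STATE Set $\Pi_1=\Pi_2=\{E\}$, $h_0=\lceil\log_2n\rceil$, and $W=n^{C'}$ for a large integer constant $C'$.
\FOR{$h=1$ {\bfseries to} $h_0$}
\STATE Draw $c$ uniformly from $\{1,\dots,W\}^E$.
\STATE $(w_1,w_2)\leftarrow\textsc{Split}(M_1,M_2,c,\max\{1/2,\delta/(2h_0)\})$.
\STATE For $i=1,2$, replace $M_i$ by $M_i^{w_i}$ and refine $\Pi_i$ by the level sets of $w_i$.
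\ENDFOR
\STATE If the block graph has a cycle, return $\emptyset$.
\STATE Otherwise return the set given by Lemma~\ref{lem:forest} with $D=\lceil2k/\delta\rceil$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We first state the guarantee of \textsc{Split} and then the main results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The splitting guarantee}
\begin{lem}[Splitting]\label{lem:split}
Let $M_1,M_2$ have rank at most $k$. Let $c\in\{0,\dots,W\}^E$ with $W\ge1$ and $\log W=O(n)$, and let $\delta\ge1/2$. Put $\Lambda=\log n\cdot\log(nW)$. In $O(\Lambda+k\Lambda^2/\delta)$ greedy steps, \textsc{Split} returns integer vectors with $w_1+w_2=c$ such that, with high probability,
\[
\nu(M_1^{w_1},M_2^{w_2})\ge\nu(M_1,M_2)-\delta.
\]
\end{lem}
The logarithmic dependence on $W$ is essential, because Algorithm~\ref{alg:main} uses polynomially large weights even for the unweighted problem.

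\subsection{Main results and discussions}
\begin{thm}[Approximate intersection]\label{thm:approx}
For every $\eps\in(0,1)$, a common independent set of size at least $(1-\eps)\nu$ can be found with high probability in $O(\eps^{-1}\log^6n)$ rounds of rank queries.
\end{thm}

\begin{thm}[Exact intersection]\label{thm:exact}
Let $\nu\ge1$. The following hold with high probability, without prior knowledge of $\nu$.
\begin{enumerate}
\item[(a)] A largest common independent set can be found in $O(\sqrt\nu\log^3n)$ rounds of rank queries.
\item[(b)] For weights in $\{0,\dots,W\}$, a common independent set of maximum weight can be found in $O(\sqrt\nu\log^2n\log(nW))$ rounds of rank queries.
\item[(c)] Suppose that a base of any matroid on at most $n$ elements can be found with high probability in $\tau$ rounds of independence queries. Then the problem in (a) can be solved in $\widetilde O(\tau+\sqrt{\nu\tau})$ rounds of independence queries, and the problem in (b) with an additional factor $\log(nW)$.
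\end{enumerate}
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Let $0<\eps<1/64$, $q\ge1$ and $n\eps^3\ge\ln(4nq)$. Suppose that a randomized algorithm makes at most $q$ rank queries and, for every pair of matroids on $n$ elements, returns a common independent set of size at least $(1-\eps)\nu$ with probability at least $2/3$. Then it needs at least $1/(64\eps)-1$ rounds in the worst case.
\end{thm}

\textbf{\textit{Remark}} 1:
For polynomial $q$, Theorems~\ref{thm:approx} and~\ref{thm:lower} match up to logarithmic factors once $\eps$ exceeds a constant multiple of $(\log n/n)^{1/3}$. The lower bound uses the nested-matroid construction of \citep{cck}. We only choose its parameters to expose the dependence on $\eps$. We do not determine the exponent of the exact problem, which now lies between $1/3$ and $1/2$ for rank oracles.

\textbf{\textit{Remark}} 2:
Several ingredients have earlier sources. Bounds on the Hessian of a perturbed maximum appear in online learning \citep{alst,alt}. The coupled regularizer and its alternating maximization are due to Sherman \citep{sherman} (see also \citep{jst}), and the outer iteration is dual extrapolation \citep{nesterov}. Doubling the parameters is a form of cost scaling, and the final augmentations are the usual ones for weight splittings \citep{frank,si}. Doubling the girth comes from work on the isolation lemma \citep{fgt,gt}, which Ghosh, Gurjar and Raj \citep{ggr} applied to general matroids given an exact weighted decision oracle. What we add is Lemma~\ref{lem:split} for arbitrary oracle matroids, and the observation that such approximate splits suffice for rounding.

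\section{Conclusion}
We have treated matroid intersection as a problem of two agents with private constraints and local Lagrange functions. Exchanging the marginals of perturbed greedy policies gives a $(1-\eps)$-approximation in $\widetilde O(1/\eps)$ rounds of rank queries, which is nearly optimal for $\eps\ge\widetilde\Omega(n^{-1/3})$. It also gives exact solutions in $\widetilde O(\sqrt n)$ rounds. Closing the remaining gap for the exact problem and removing the randomness are left open.

\appendix
\section{Implementation of \textsc{Split}}\label{app:alg}
Write $\theta=(\theta_1,\theta_2)$, $X=(x_1,x_2)$, $\pi(\theta)=(\pi_1(\theta_1),\pi_2(\theta_2))$ and $P=P(M_1)\times P(M_2)$. For $\mu\in\RB^E$ let
\[
A\mu=(\mu,-\mu),\qquad A^\top X=x_1-x_2,\qquad \mu^{[2]}=\big((\mu_e^2)_e,(\mu_e^2)_e\big).
\]
The map $\clip$ projects a number onto $[-1,1]$. Fix a small inverse polynomial $p=n^{-O(1)}$, and set
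\begin{gather*}
\kappa=\tfrac1{20},\qquad \eta=\tfrac\kappa8,\qquad \Gamma=2k(3+\ln 2n),\qquad J=\lceil\log_2(4\Gamma W/p)\rceil,\\
T=\lceil3\Gamma J/(\eta\delta)\rceil,\qquad \rho=\eta T,\qquad \alpha=1/(32nkT^2).
\end{gather*}
Under the hypotheses of Lemma~\ref{lem:split}, both $T$ and $1/\alpha$ are polynomial in $n$. To \emph{estimate} $\pi(\theta)$, each agent averages $O(n^2\alpha^{-2}\log n)$ fresh draws from its policy. This takes one greedy step and gives a point $\widehat X\in P$.

\begin{algorithm}[h]
\caption{\textsc{Split} and its subroutines}
\begin{algorithmic}
\STATE \textbf{Procedure} \textsc{Split}$(M_1,M_2,c,\delta)$
\STATE \quad Set $\theta^0=(c,c)/(2W)$. For $j=0,\dots,J-1$, set $\theta^{j+1}=\textsc{Balance}(2\theta^j)$.
\STATE \quad Set $(v_1,v_2)=2^{-J}W\theta^J$, and draw a single number $\omega$ uniformly from $[0,1)$.
\STATE \quad Return $w_1=\lfloor v_1+\omega\1\rfloor$ and $w_2=c-w_1$.
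\STATE
\STATE \textbf{Procedure} \textsc{Balance}$(\theta^\circ)$
\STATE \quad Set $\theta=0$ and $\hat a=0$. Repeat $T$ times:
\STATE \qquad $(\widehat X,\mu)\leftarrow\textsc{Respond}(\theta,\hat a)$;
\STATE \qquad $(\widehat X',\mu')\leftarrow\textsc{Respond}(\theta+\theta^\circ/T+\eta A\mu,\ \hat a-\eta A^\top\widehat X)$;
\STATE \qquad $\theta\leftarrow\theta+\theta^\circ/T+\eta A\mu'$ and $\hat a\leftarrow\hat a-\eta A^\top\widehat X'$.
\STATE \quad Return $\theta$.
\STATE
\STATE \textbf{Procedure} \textsc{Respond}$(\theta,a)$
\STATE \quad Set $\mu=0$. Repeat $\lceil\log_5(1/\alpha)\rceil$ times:
\STATE \qquad let $(\hat x_1,\hat x_2)$ estimate $\pi(\theta-\kappa\mu^{[2]})$;
\STATE \qquad set $\mu_e\leftarrow\clip\big(a_e/[2\kappa(\hat x_{1,e}+\hat x_{2,e}+1/n)]\big)$ for all $e\in E$.
\STATE \quad Return an estimate $\widehat X$ of $\pi(\theta-\kappa\mu^{[2]})$, together with $\mu$.
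\end{algorithmic}
\end{algorithm}

\section{Notations in the Proofs}
An index $j=(i,e)$ ranges over the $2n$ coordinates of $X$, and $\mu_j$ stands for $\mu_e$. Every $X\in P$ is nonnegative and has $\|X\|_1\le2k$. With $\xi$ a vector of $2n$ independent Laplace variables, define
\begin{gather*}
f(\theta)=\max_{X\in P}\ip\theta X,\qquad \gap(\theta,X)=f(\theta)-\ip\theta X,\\
F(\theta)=\EB f(\theta+\xi),\qquad R(X)=\sup_\theta\{\ip\theta X-F(\theta)\}.
\end{gather*}
The function $F$ is convex, $F\ge f$, and $\nabla F=\pi$. Consequently $-F(0)\le R\le0$ on $P$. Also, $X=\pi(\theta)$ maximizes $\ip\theta X-R(X)$ over $P$, with value $F(\theta)$.

For $u=(X,\mu)$ in $\mathcal U=P\times[-1,1]^E$ and $z=(\theta,a)$, let
\[
\phi(u)=R(X)+\kappa\ip{X}{\mu^{[2]}}+\frac\kappa n\|\mu\|_2^2,\qquad
V_z(u)=\ip zu-\phi(u),\qquad \Psi(z)=\sup_{\mathcal U}V_z .
\]
We call $u$ a \emph{$\zeta$-maximizer for $z$} if $V_z(u)\ge\Psi(z)-\zeta$. Since $F(0)\le2k\,\EB\|\xi\|_\infty\le2k(1+\ln2n)$,
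\begin{equation}\label{eq:range}
\sup\phi-\inf\phi\le F(0)+\kappa(2k+1)\le\Gamma-1.
\end{equation}
For $u,u'\in\mathcal U$ put $m=(X+X')/2$, $d=(X'-X)/2$ and $b=(\mu'-\mu)/2$. Then $|d_j|\le m_j$ and $|b_j|\le1$. With the convention $0/0=0$, define
\[
Q(u,u')=\sum_j\big(d_j^2/m_j+m_jb_j^2\big).
\]

\section{Auxiliary Lemmas}
\begin{lem}[Curvature of greedy policies]\label{lem:curv}
For all $\theta,v\in\RB^{2n}$:
\begin{enumerate}
\item[(a)] $\pi(\theta+v)_j\le e^{2\|v\|_\infty}\pi(\theta)_j$ for every $j$;
\item[(b)] if $\|v\|_\infty\le1/4$, then $F(\theta+v)+F(\theta-v)-2F(\theta)\le4\sum_j\pi(\theta)_jv_j^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $B$ be the greedy base of $M_1\oplus M_2$ for $\theta+\xi$, so that $\pi(\theta)_j=\Pr(j\in B)$. Differentiating the Laplace density shows that $F$ has the continuous Hessian
\[
H_{jl}=\EB\big[\1\{j\in B\}\operatorname{sign}(\xi_l)\big].
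\]
In particular $H_{jj}\le\pi(\theta)_j$. Raising the weight of $l\ne j$ can only enlarge the set of predecessors of $j$, so $H_{jl}\le0$. Adding a constant to all weights does not change $B$, so each row of $H$ sums to zero. Hence
\[
\sum_l|H_{jl}|=2H_{jj}\le2\pi(\theta)_j .
\]
This gives $|(Hv)_j|\le2\|v\|_\infty\pi(\theta)_j$, and (a) follows from Gr\"onwall's inequality. As $H$ is symmetric, it also gives $v^\top Hv\le2\sum_j\pi(\theta)_jv_j^2$. The left side of (b) equals $\int_{-1}^1(1-|s|)\,v^\top H(\theta+sv)v\,ds$. Now apply (a) and $2e^{1/2}\le4$.
\end{proof}

\begin{lem}[Convexity of the regularizer]\label{lem:convex}
For $u,u'\in\mathcal U$,
\[
\phi(u)+\phi(u')-2\phi\big(\tfrac{u+u'}2\big)\ge\kappa Q(u,u').
\]
Consequently, if $u$ is a $\zeta$-maximizer for $z$, then
\begin{equation}\label{eq:growth}
V_z(u')\le V_z(u)+2\zeta-\kappa Q(u,u').
\end{equation}
\end{lem}
\begin{proof}
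For $l\ge1$ let $\theta^{(l)}$ maximize $\ip\theta m-F(\theta)-\|\theta\|_2^2/l$. Comparison with $\theta=0$ gives $\|\theta^{(l)}\|_2^2\le lF(0)$. Hence, as $l\to\infty$,
\[
\pi(\theta^{(l)})=m-2\theta^{(l)}/l\to m,\qquad \ip{\theta^{(l)}}m-F(\theta^{(l)})\to R(m).
\]
Take $v_j=d_j/(4m_j)$. Use $\theta^{(l)}+v$ in the definition of $R(X')$ and $\theta^{(l)}-v$ in that of $R(X)$. Lemma~\ref{lem:curv}(b) then gives, in the limit,
\[
R(X)+R(X')-2R(m)\ge2\ip vd-4\sum_jm_jv_j^2=\frac14\sum_j\frac{d_j^2}{m_j}.
\]
With $\bar\mu=(\mu+\mu')/2\in[-1,1]^E$, direct expansion gives
\[
X_j\mu_j^2+X'_j(\mu'_j)^2-2m_j\bar\mu_j^2=2m_jb_j^2+4d_j\bar\mu_jb_j\ge m_jb_j^2-4d_j^2/m_j .
\]
The last term of $\phi$ is convex and $1/4-4\kappa=\kappa$, so the first claim follows. It implies
\[
V_z(u)+V_z(u')+\kappa Q(u,u')\le2V_z\big(\tfrac{u+u'}2\big)\le2V_z(u)+2\zeta,
\]
which is \eqref{eq:growth}.
\end{proof}

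\begin{lem}[Cross terms]\label{lem:cross}
For $u,u',u''\in\mathcal U$,
\[
\ip{A(\mu'-\mu)}{X''-X'}-\ip{X'-X}{A(\mu''-\mu')}\le8\,Q(u,u')+8\,Q(u',u'').
\]
\end{lem}
\begin{proof}
Let $(m,d,b)$ belong to $(u,u')$ and $(m',d',b')$ to $(u',u'')$. The left side is at most $4\sum_j(|b_jd'_j|+|b'_jd_j|)$. We claim that
\[
|b_jd'_j|\le m_jb_j^2+2(d'_j)^2/m'_j .
\]
If $|d'_j|\ge m'_j/2$, this follows from $|b_j|\le1$. Otherwise $m'_j\le X'_j+|d'_j|\le2m_j+m'_j/2$, so $m'_j\le4m_j$. The claim then follows from $|b_jd'_j|\le m'_jb_j^2/4+(d'_j)^2/m'_j$. By symmetry, $|b'_jd_j|\le m'_j(b'_j)^2+2d_j^2/m_j$. Summing over $j$ proves the lemma.
\end{proof}

\begin{lem}[Forests]\label{lem:forest}
Suppose that each $M_i$ is the direct sum of its restrictions to the blocks of $\Pi_i$, and that the block graph is a forest. For every integer $D\ge1$, a common independent set of size at least $(1-1/D)\nu$ can be found in $D$ greedy steps.
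\end{lem}
\begin{proof}
Each vertex $v$ carries a matroid on its incident edges. A set is common independent exactly when it is independent at every vertex. Root each tree. For each residue modulo $D$, in parallel, delete the edges whose depth has that residue. The remaining trees have height less than $D$, and some residue removes at most $\nu/D$ elements of a fixed optimal set. It suffices to solve each remaining instance exactly and return the largest answer.

Process the vertices from the leaves upward. Let $O_v$ be the set of edges that the children of $v$ have \emph{offered} to it. Vertex $v$ chooses a maximal independent subset $I_v$ of $O_v$. It offers its parent edge if and only if that edge is not spanned by $O_v$ in the matroid of $v$. Both decisions can be read from a greedy base for an ordering that starts with $O_v$, followed by the parent edge. Each level therefore takes one greedy step.

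Let $I=\bigcup_vI_v$. The edges of $I$ at $v$ are those of $I_v$ and possibly an offered parent edge, so $I$ is common independent. To see that it is optimal, assign each offered edge to its upper endpoint and each other edge to its lower endpoint. The edges assigned to $v$ have rank $|I_v|$ at $v$. Thus every common independent set has at most $\sum_v|I_v|=|I|$ elements.
\end{proof}

The next lemma is the classical augmentation for weight splittings \citep{frank,si}. We prove the form that we need.

\begin{lem}[Augmentation]\label{lem:aug}
Let $B_i$ be a $w_i$-maximal base of $M_i$ for $i=1,2$. After one round of independence queries, we can either certify that $|B_1\cap B_2|=\nu$, or find weights $w'_i$ and $w'_i$-maximal bases $B'_i$ with
\[
w'_1+w'_2=w_1+w_2,\qquad |B'_1\cap B'_2|=|B_1\cap B_2|+1 .
\]
\end{lem}
\begin{proof}
Query all sets $B_i-e+e'$ with $e\in B_i$ and $e'\notin B_i$. If $B_1-e+e'$ is a base of $M_1$, draw an arc $e\to e'$ of length $w_1(e)-w_1(e')$. If $B_2-e+e'$ is a base of $M_2$, draw an arc $e'\to e$ of length $w_2(e)-w_2(e')$. All lengths are nonnegative. Call the elements of $B_1\setminus B_2$ sources and those of $B_2\setminus B_1$ sinks.

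Suppose that the set $Z$ reachable from the sources contains no sink. No arc leaves $Z$, so $B_1\setminus Z$ spans $E\setminus Z$ in $M_1$, and $B_2\cap Z$ spans $Z$ in $M_2$. Hence $r_1(E\setminus Z)+r_2(Z)=|B_1\cap B_2|$, and (F3) certifies optimality.

Otherwise let $\sigma(e)$ be the distance from the sources to $e$, capped at the distance to the nearest sink. Put $w'_1=w_1+\sigma$ and $w'_2=w_2-\sigma$. The new lengths are nonnegative, so $B_i$ is $w'_i$-maximal by (F1). Some path from a source to a sink now has length zero; choose such a path with the fewest arcs. The arcs of length zero are exactly the single exchanges in the matroids $M_i^{w'_i}$, and none of them shortcuts the path. Apply (F4) in $M_1^{w'_1}$, and in reverse order in $M_2^{w'_2}$. The exchanges along the path then give $w'_i$-maximal bases $B'_i$. Each arc adds one to $\1_{B_1}-\1_{B_2}$ at its head and subtracts one at its tail. Thus $\|\1_{B_1}-\1_{B_2}\|_1$ drops by two, and the intersection grows by one.
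\end{proof}

\section{Omitted Proofs}\label{app:proofs}
By Hoeffding's inequality and a union bound, with high probability every estimate in \textsc{Split} has $\ell_1$ error at most $\alpha$. Lemmas~\ref{lem:respond} and~\ref{lem:balance} are stated on this event.

\begin{lem}\label{lem:respond}
Let $\|a\|_1\le2kT$, and let $\mu$ be returned by \textsc{Respond}$(\theta,a)$. Then $(\pi(\theta-\kappa\mu^{[2]}),\mu)$ is a $6nkT\alpha$-maximizer for $z=(\theta,a)$.
\end{lem}
\begin{proof}
For fixed $\mu$, the function $V_z$ is maximized by $X(\mu)=\pi(\theta-\kappa\mu^{[2]})$. For fixed $X$, it is maximized by
\[
\Phi(X)_e=\clip\Big(\frac{a_e}{2\kappa s_e(X)}\Big),\qquad s_e(X)=x_{1,e}+x_{2,e}+1/n .
\]
The number $\Phi(X)_e$ is a $1$-Lipschitz function of $\ln s_e(X)$. By Lemma~\ref{lem:curv}(a),
\[
|\ln s_e(X(\mu))-\ln s_e(X(\tilde\mu))|\le2\kappa\|\mu^{[2]}-\tilde\mu^{[2]}\|_\infty\le\tfrac15\|\mu-\tilde\mu\|_\infty .
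\]
Thus $\mu\mapsto\Phi(X(\mu))$ is a $\frac15$-contraction of $[-1,1]^E$ and has a fixed point $\mu^*$. An estimation error changes $\ln s_e$ by at most $n\alpha$. The returned vector therefore satisfies
\[
\|\mu-\mu^*\|_\infty\le\alpha+\tfrac54n\alpha\le2n\alpha .
\]

We next show that $u^*=(X(\mu^*),\mu^*)$ maximizes $V_z$. Fix $u\in\mathcal U$ and let $t=2^{-l}$. The point $u^*$ is optimal in each of its two blocks separately, and the only term of $V_z$ coupling the blocks is a polynomial. Hence $V_z(u^*+t(u-u^*))-V_z(u^*)\le O(t^2)$. By the midpoint concavity in Lemma~\ref{lem:convex}, the left side is at least $t(V_z(u)-V_z(u^*))$. Letting $l\to\infty$ gives $V_z(u)\le V_z(u^*)$.

Finally,
\[
V_z(X(\mu),\mu)=\ip a\mu+F(\theta-\kappa\mu^{[2]})-\kappa\|\mu\|_2^2/n .
\]
As a function of $\mu\in[-1,1]^E$, this is Lipschitz for $\|\cdot\|_\infty$ with constant $\|a\|_1+4\kappa k+2\kappa\le3kT$. The lemma follows.
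\end{proof}

\begin{lem}\label{lem:balance}
\textsc{Balance}$(\theta^\circ)$ returns $\theta^\circ+A\lambda$ for some $\lambda$ with $\|\lambda\|_\infty\le\rho$. Moreover, there is $\bar X\in P$ such that
\begin{equation}\label{eq:balance}
f(\theta^\circ+A\lambda)+\rho\|A^\top\bar X\|_1\le\ip{\theta^\circ}{\bar X}+\Gamma .
\end{equation}
\end{lem}
\begin{proof}
For $t=0,\dots,T-1$, let $u_t=(X_t,\mu_t)$ and $u'_t=(X'_t,\mu'_t)$ be the two responses in iteration $t$, with each final estimate replaced by the marginal vector that it estimates. Define
\[
G(X,\mu)=(\theta^\circ/\rho+A\mu,\,-A^\top X),\qquad z_0=0,\qquad z_{t+1}=z_t+\eta G(u'_t).
\]
The arguments of the two calls in iteration $t$ agree with $z_t$ and $z_t+\eta G(u_t)$ in their first component. Their second components have $\ell_1$ norm at most $2kT$ and $\ell_1$ error at most $T\alpha$. Such an error changes $V_z$ by at most $T\alpha$ everywhere on $\mathcal U$. By Lemma~\ref{lem:respond}, $u_t$ and $u'_t$ are therefore $\zeta$-maximizers for $z_t$ and $z_t+\eta G(u_t)$, where $\zeta=8nkT\alpha=1/(4T)$.

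Drop the index $t$ and write $\Delta=G(u')-G(u)$. For any $u''\in\mathcal U$, two applications of \eqref{eq:growth} give
\begin{align*}
V_{z+\eta G(u')}(u'')&=V_{z+\eta G(u)}(u'')+\eta\ip\Delta{u''}\\
&\le V_{z+\eta G(u)}(u')+2\zeta-\kappa Q(u',u'')+\eta\ip\Delta{u''}\\
&=V_z(u')+\eta\ip{G(u')}{u'}+2\zeta-\kappa Q(u',u'')+\eta\ip\Delta{u''-u'}\\
&\le\Psi(z)+\eta\ip{G(u')}{u'}+4\zeta+\big[\eta\ip\Delta{u''-u'}-\kappa Q(u,u')-\kappa Q(u',u'')\big].
\end{align*}
The bracket is nonpositive by Lemma~\ref{lem:cross}, because $8\eta=\kappa$. Also $\eta\ip{G(u')}{u'}=\ip{\theta^\circ}{X'}/T$. Take the supremum over $u''$ and sum over $t$. With $\bar X=\frac1T\sum_tX'_t$ we obtain
\[
\Psi(z_T)\le\Psi(0)+\ip{\theta^\circ}{\bar X}+1 .
\]
Let $\lambda=\eta\sum_t\mu'_t$. Then $\|\lambda\|_\infty\le\rho$ and $z_T=(\theta^\circ+A\lambda,-\rho A^\top\bar X)$. Hence
\[
\Psi(z_T)\ge f(\theta^\circ+A\lambda)+\rho\|A^\top\bar X\|_1-\sup\phi .
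\]
Since $\Psi(0)=-\inf\phi$, inequality \eqref{eq:range} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The procedure takes $O(JT\log(1/\alpha))=O(\Lambda+k\Lambda^2/\delta)$ greedy steps. Let $\bar r=r_1(E)+r_2(E)$.

\emph{Step 1: doubling.} We show by induction that for each $j\le J$ there is $X^j\in P$ with
\begin{equation}\label{eq:inv}
\gap(\theta^j,X^j)\le\Gamma,\qquad \|A^\top X^j\|_1\le\bar r-2\nu+3j\Gamma/\rho .
\end{equation}
For $j=0$, extend a largest common independent set to a base of each matroid, and let $X^0$ be the pair of indicator vectors. The second bound holds by construction. The first holds because $\theta^0$ has entries in $[0,1/2]$.

For the inductive step, apply Lemma~\ref{lem:balance} with $\theta^\circ=2\theta^j$ and put $X^{j+1}=\bar X$. Then
\[
\gap(\theta^{j+1},\bar X)=f(\theta^\circ+A\lambda)-\ip{\theta^\circ}{\bar X}-\ip\lambda{A^\top\bar X}\le\Gamma
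\]
by \eqref{eq:balance} and $\|\lambda\|_\infty\le\rho$. Since $\gap(\theta^\circ,X^j)\le2\Gamma$, we also have
\[
f(\theta^\circ+A\lambda)\ge\ip{\theta^\circ+A\lambda}{X^j}\ge f(\theta^\circ)-2\Gamma-\rho\|A^\top X^j\|_1 .
\]
Insert this in \eqref{eq:balance} and use $\ip{\theta^\circ}{\bar X}\le f(\theta^\circ)$. The result is $\|A^\top\bar X\|_1\le\|A^\top X^j\|_1+3\Gamma/\rho$, which proves \eqref{eq:inv}.

\emph{Step 2: an integral split.} The two components of $\theta^j$ sum to $2^jc/W$. Thus $v_1+v_2=c$, and $\gap(v,X^J)\le2^{-J}W\Gamma\le p/4$. We have $w_1=\lfloor v_1+\omega\1\rfloor$ and, since $c$ is integral, $w_2=\lceil v_2-\omega\1\rceil$. Each $w_i$ has mean $v_i$ and is obtained by applying one nondecreasing function to all coordinates of $v_i$. By (F1), a fixed greedy base for $v_i$ is $w_i$-maximal for every $\omega$. Hence $\EB_\omega\gap(w,X^J)=\gap(v,X^J)$. By Markov's inequality, $\gap(w,X^J)\le1/4$ with probability at least $1-p$.

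\emph{Step 3: moving to the maximizers.} Suppose that the $w_i$-weight of a base is $g$ below the maximum. By (F1) and integrality, at most $g$ exchanges turn it into a $w_i$-maximal base. Apply this to each base in convex decompositions of the two components of $X^J$. We obtain $Y=(y_1,y_2)$ with $y_i\in P(M_i^{w_i})$ and $\|Y-X^J\|_1\le2\gap(w,X^J)\le1/2$.

Let $S$ attain the minimum in (F3) for $M_1^{w_1},M_2^{w_2}$. Then
\begin{align*}
\nu(M_1^{w_1},M_2^{w_2})&\ge y_1(S)+y_2(E\setminus S)\ge\sum_e\min\{y_{1,e},y_{2,e}\}\\
&=\frac{\bar r-\|y_1-y_2\|_1}2\ge\nu-\frac{3J\Gamma}{2\rho}-\frac14\ge\nu-\delta .\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:intersect}
Let $M_1,M_2$ have rank at most $k$, and let $\delta>0$. Algorithm~\ref{alg:main} takes $O(\log^3n+(k/\delta)\log^6n)$ greedy steps and returns a common independent set. With high probability its size is at least $\nu-\delta$.
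\end{lem}
\begin{proof}
The number of steps follows from Lemma~\ref{lem:split}, with $\Lambda=O(\log^2n)$, and from Lemma~\ref{lem:forest}. Every independent set of $M^w$ is independent in $M$. The operation $M\mapsto M^w$ acts separately on direct summands. By (F2), the current $M_i$ is therefore always a direct sum over $\Pi_i$, and the output is feasible.

With high probability each phase lowers $\nu$ by at most $\delta/(2h_0)$. This also holds when the tolerance passed to \textsc{Split} is $1/2$, since the loss is then zero by integrality. The total loss is at most $\delta/2$.

Let $\mathcal G_h$ be the block graph after phase $h$. We claim that, with high probability, it has no cycle of length at most $2^h$. Two parallel edges count as a cycle of length two. The claim is trivial for $h=0$. Assume it for $h-1$ and put $\ell=2^{h-1}$.

We first count the cycles of length at most $2\ell$ in $\mathcal G_{h-1}$, following \citep{fgt}. If $\ell=1$, there are at most $n^2$. If $\ell\ge2$, such a cycle can be cut into four paths of length at most $\ell/2$. Each path is determined by its endpoints, since two such paths would contain a cycle of length at most $\ell$. So there are at most $(2n)^4$ cycles in either case. On each of them the alternating sum of the fresh vector $c$ vanishes with probability at most $1/W$. With high probability none of these sums vanishes.

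Suppose that $\mathcal G_h$ has a cycle $e_1,\dots,e_{2l}$ with $2l\le2\ell$. Consecutive edges share a block of $\Pi_1$ and a block of $\Pi_2$ in turn, and $w_i$ is constant on the blocks of $\Pi_i$. Hence $\sum_t(-1)^tw_i(e_t)=0$ for both $i$, and so $\sum_t(-1)^tc(e_t)=0$. The same edges form a closed trail in $\mathcal G_{h-1}$. If this trail repeated a vertex, it would contain two edge-disjoint cycles and have length more than $2\ell$. It is therefore a cycle of $\mathcal G_{h-1}$ with alternating sum zero, a contradiction. This proves the claim.

As $2^{h_0}\ge n$, the last block graph is a forest. Lemma~\ref{lem:forest} loses at most $k/D\le\delta/2$ further elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For all $k$ of the form $\min\{2^j,n\}$, in parallel, truncate both matroids to rank at most $k$ and run Algorithm~\ref{alg:main} with $\delta=\eps k/2$. Return the largest output. If $\nu\ge1$, one of these values satisfies $\nu\le k\le2\nu$. For that value the truncation preserves $\nu$, and Lemma~\ref{lem:intersect} bounds the loss by $\eps\nu$. Every run takes $O(\eps^{-1}\log^6n)$ rounds.
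\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let a greedy step cost $\tau$ rounds. For rank queries $\tau=1$. For independence queries, the $\tau$ in part (c) applies: the ranks of all prefixes are obtained by finding bases of the corresponding restrictions in parallel. We prove (c) together with (a) and (b).

\emph{Cardinality.} Try $k=1,2,4,\dots$, capped at $n$, in sequence. Truncate both matroids to rank at most $k$ and run Algorithm~\ref{alg:main} with $\delta=\sqrt{k\tau}\log^3n$. In one greedy step, extend the output to a base of each truncated matroid. Then apply Lemma~\ref{lem:aug}, starting with zero weights, until it certifies optimality. With high probability this needs at most $\delta+1$ applications. The number of rounds for this $k$ is
\[
O\big(\tau\log^3n+\tau(k/\delta)\log^6n+\delta\big)=O\big((\tau+\sqrt{k\tau})\log^3n\big).
\]
The resulting set has size $\min\{k,\nu\}$. Stop when this is less than $k$ or when $k=n$. The last $k$ is at most $2\nu$. Summing over $k$ gives $O(\sqrt\nu\log^3n)$ rounds if $\tau=1$, and $\widetilde O(\tau+\sqrt{\nu\tau})$ rounds in general.

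\emph{Weights.} Let $c$ be the weight vector. First compute $k=\nu$. Add the same $k$ new elements of weight zero to both matroids as coloops, and truncate to rank $k$. Greedy steps and independence queries for the new matroids reduce directly to those for the old ones. Deleting the new elements maps the common bases of the new matroids onto the common independent sets of the old ones, and preserves weight. So it suffices to find a common base of maximum weight. We keep the names $M_1,M_2$ for the new matroids.

If $\log_2W>n$, start from the split $(c,0)$ and apply Lemma~\ref{lem:aug} at most $k\le\log_2W$ times. Otherwise put $\Lambda'=\log^2n\log(nW)$ and $\delta=\max\{1,\sqrt{k\tau}\,\Lambda'\}$. Run \textsc{Split} on $c$ with tolerance $\delta$, and then run Algorithm~\ref{alg:main} on $M_1^{w_1},M_2^{w_2}$ with tolerance $\delta$. This takes $O(\Lambda'+k(\Lambda')^2/\delta)$ greedy steps. With high probability the output has at least $k-2\delta$ elements. Extend it to bases $B_i$ of $M_i^{w_i}$, and apply Lemma~\ref{lem:aug} to $M_1,M_2$ at most $2\delta$ times, until $B_1=B_2$.

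In both cases the final common base is maximal for both parts of a split of $c$. It therefore has maximum $c$-weight among common bases. The number of additional rounds is $O((\tau+\sqrt{k\tau})\Lambda')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Let $D\ge2$ be the largest even integer below $1/(32\eps)$, and let $s$ be the largest multiple of $32D$ with $2sD\le n$. Since $n\ge\eps^{-3}\ge(32D)^3$, we have $s\ge n/(4D)$. Consequently
\begin{equation}\label{eq:s}
s/(8192D^2)\ge n\eps^3\ge\ln(4nq).
\end{equation}
We work on a fixed set $U_0$ of $2sD$ elements and make all other elements loops of both matroids. Draw a uniformly random chain $U_0\supset U_1\supset\dots\supset U_D$ with $|U_t|=(2D-t)s$. For $S\subseteq U_0$ define
\[
\beta=\frac12-\frac1{16D},\qquad C_t=\beta|U_t|+\frac s{32},\qquad \ell_t(S)=|S\cap U_t|-C_t .
\]
The $C_t$ are positive integers. For $\mathcal T\subseteq\{1,\dots,D\}$, the conditions $|I\cap U_t|\le C_t$ for $t\in\mathcal T$ define a laminar matroid $N_{\mathcal T}$ on $U_0$. Deleting the deepest elements of $S$ first shows that its rank function is
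\[
r_{\mathcal T}(S)=|S|-\max\big\{0,\max_{t\in\mathcal T}\ell_t(S)\big\}.
\]
Let $M_2$ be the dual of $N_{\rm even}$. Its rank $r^*\le2sD$ does not depend on the chain. Let $M_1=N_{\rm odd}$ in the first instance, and $M_1=N_{{\rm odd}\cup\{D\}}$ in the second.

\emph{The optimal values.} By (F3) and the formula for the dual rank,
\[
\nu=r^*+\min_{S\subseteq U_0}g(S),\qquad g(S)=r_1(S)+r_{\rm even}(S)-|S| .
\]
We always have $|S|-\ell_t(S)\ge0$. For $t<t'$ we have
\[
|S|-\ell_t(S)-\ell_{t'}(S)\ge C_t+C_{t'}-|U_{t'}|\ge(2\beta-1)|U_{t'}|+\beta s\ge-\frac s4+\beta s>0 .
\]
In the first instance the two index sets are disjoint. Hence $g\ge0=g(\emptyset)$ and $\nu=r^*$. In the second instance,
\[
g(U_D)\le2C_D-|U_D|=-s/8+s/16=-s/16 .
\]
Since $\eps r^*<s/16$, a correct output has more than $r^*-s/16$ elements in the first instance, and at most that many in the second.

\emph{Indistinguishability.} Suppose that the algorithm uses fewer than $D/2$ rounds. A rank query to $M_2$ is equivalent to one query to $N_{\rm even}$. Define an \emph{ideal run}, in which a query to $N_{\mathcal T}$ in round $i$ is answered using only the indices $t\le2i$ of $\mathcal T$. The ideal run is stopped if it exceeds the bound on queries or on rounds. Since $2i<D$, it is the same for both instances.

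Fix the coins of the algorithm, put $j=2i-2$, and condition on $U_0,\dots,U_j$. This determines every query $S$ in round $i$ of the ideal run. Let $\beta'=|S\cap U_j|/|U_j|$. We apply Hoeffding's inequality for sampling without replacement in two cases.
\begin{itemize}
\item If $\beta'\le\beta+1/(128D)$, then $\EB\,\ell_t(S)\le-s/64$ for every $t>j$. Thus $\ell_t(S)\le0$ for all these $t$, except with probability $De^{-s/(4096D)}$.
\item If $\beta'>\beta+1/(128D)$, consider $\ell_t(S)-\ell_{t+1}(S)=|S\cap(U_t\setminus U_{t+1})|-\beta s$ for $t\ge j$. Its mean exceeds $s/(128D)$. Thus $\ell_j(S)\ge\dots\ge\ell_D(S)$, except with probability $De^{-s/(8192D^2)}$.
\end{itemize}
Each of our three index sets contains $2i-1$ or $2i$. In either case, therefore, the indices above $2i$ do not affect the answer. By \eqref{eq:s} and a union bound over the $q$ queries, both true runs coincide with the ideal run with probability at least $3/4$.

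The probability of an output with more than $r^*-s/16$ elements thus differs by at most $1/4$ between the two instances. Correctness requires a difference of at least $1/3$. Hence the algorithm needs at least $D/2\ge1/(64\eps)-1$ rounds.
\end{proof}

\end{document}
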